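\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\no}[1]{\|#1\|_\Omega}
\newcommand{\nc}[1]{|#1|_\circ}
\newcommand{\tB}{\tilde B}
\newcommand{\bl}{\bar\lambda}
\newcommand{\head}[1]{\smallskip\noindent{\it #1}}

\title{A Sharp Signal-to-Noise Threshold for\\ Stagewise Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stagewise algorithm for matrix completion begins at the zero matrix
and repeatedly takes a small rank-one step along the top singular vectors
of the observed residual. Tibshirani (2015) proposed it as a cheap
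substitute for trace norm regularization, found the two about equally
accurate in experiments, and asked for a statistical theory. We show that
they are equally accurate up to a sharp threshold.

Let each entry of an $n\times n$ matrix be observed, with noise, with
probability $p$. For every matrix with bounded entries, the early-stopped
algorithm satisfies the oracle inequality known for trace norm methods.
For incoherent matrices of rank $r$, its small-step limit matches the
exact solution to first order, as long as the spectral signal-to-noise
ratio is below $np$. Just above $np$ it can be worse by a factor of order
$r$, wherever it is stopped. The cause is the curvature of the trace norm
ball: the algorithm creates $r(r+1)/2$ spurious factors, which we compute
explicitly, and must then remove them using noisy data.
\end{abstract}

\section{Introduction}

Let $M\in\R^{n\times n}$ be an unknown matrix. We observe
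\[
Y_{ij}=M_{ij}+\sigma g_{ij},\qquad (i,j)\in\Omega,
\]
where $\Omega$ contains each index pair independently with probability
$p$, and the $g_{ij}$ are independent $N(0,1)$ variables. Write
$\no{X}^2=p^{-1}\sum_{(i,j)\in\Omega}X_{ij}^2$, and let $\|\cdot\|$,
$\|\cdot\|_F$, $\|\cdot\|_*$ be the operator, Frobenius and trace norms.
The standard convex estimate of $M$, which we call the {\it exact
solution}, minimizes
\begin{equation}\label{eq:exact}
f(B)+\lambda\|B\|_*,\qquad f(B)=\tfrac12\no{Y-B}^2 .
\end{equation}
Let $G(B)=-\nabla f(B)$, the residual divided by $p$ and set to zero off
$\Omega$. In this problem, the general stagewise procedure of Tibshirani
(2015) takes the following form.

\begin{algorithm}[\textbf{Stagewise matrix completion}]\label{alg}
Given $\epsilon>0$, set $B^{(0)}=0$ and
\[
B^{(k)}=B^{(k-1)}+\epsilon\, xy^T,\qquad k=1,2,3,\ldots,
\]
where $x,y$ are top left and right singular vectors of $G(B^{(k-1)})$.
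\end{algorithm}

The algorithm never shrinks, projects or refits its earlier steps. This
makes it cheap, and it also means that its iterates do not solve
\eqref{eq:exact}, even as $\epsilon\to0$. Tibshirani nevertheless observed
nearly identical error curves for the two methods. A main claim of his
paper is that stagewise estimates compete statistically with exact
solutions. He supported it empirically and left its theory open.

\subsection{Summary of our contributions}

We study this claim for matrix completion. The noise in $G$ has operator
norm of order $\nu$, and the signal-to-noise ratio is $R$, where
\[
\nu=\sigma\sqrt{n/p},\qquad R=\|M\|/\nu .
\]
The optimal squared Frobenius error at rank $r$ is of order $r\nu^2$.
Noise of the same size as the entries of $M$ corresponds to
$R\approx\sqrt{np}$. Our results make three points.

\begin{enumerate}
\item {\it Minimax rates.} For any $M$ with bounded entries, Algorithm
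\ref{alg} with an explicit step size and stopping rule attains the minimax
rate up to logarithms (Theorem \ref{thm:oracle}). Nothing is assumed about
rank, incoherence or conditioning.

\item {\it Equivalence with the exact solution for $R\ll np$.} For
incoherent low-rank $M$, the limiting stagewise estimate has the same
first-order expansion as the exact solution (Theorem \ref{thm:below}).
This allows noise far smaller than the entries.

\item {\it Failure for $R\gg np$.} Past this point the squared error can
be of order $r^2\nu^2$, while that of the exact solution remains of order
$r\nu^2$ (Theorem \ref{thm:above}). With half of the entries observed, the
best point on the entire stagewise path can lose a power of $n$.
\end{enumerate}

Here $\ll$ and $\gg$ hide powers of the rank, incoherence, condition
number and $\log n$. Section \ref{sec:prop} develops the basic tools,
Section \ref{sec:risk} states the theorems, and Section \ref{sec:disc}
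discusses what remains open. Proofs are in the appendix.

\section{Properties of the stagewise path}\label{sec:prop}

\subsection{Basic properties}

Let $\xi_{ij}=p^{-1}1\{(i,j)\in\Omega\}-1$, and let $\circ$ be the
entrywise product. Define
\[
\Xi(X)=\xi\circ X,\qquad \A=I+\Xi,\qquad Z=\sigma\A(g).
\]
Then $\no{X}^2=\ip{\A X}{X}$ and $G(B)=\A(M-B)+Z$. For a matrix with
singular value decomposition $N=\sum_j s_ju_jv_j^T$, put
\[
H_m(N)=\sum_j\min(s_j,m)\,u_jv_j^T,\qquad
\sgn(N)=\sum_{s_j>0}u_jv_j^T .
\]
Thus $N-H_m(N)$ is $N$ soft-thresholded at $m$. We write $P_U$ for
projection onto the columns of $U$, and $P_U^\perp=I-P_U$. The letters
$C,C_0,C_1$ denote absolute constants, and $C$ may change between lines.

\begin{itemize}
\item {\it Continuous time.} Set $B(k\epsilon)=B^{(k)}$ and interpolate
linearly. We call $\lambda(t)=\|G(B(t))\|$ the {\it level}. Within a step,
$G$ moves by at most $\epsilon/p$ in operator norm. Hence, for almost
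every $t$,
\begin{equation}\label{eq:path}
\|B'\|_*\le1,\qquad \ip{G(B)}{B'}\ge\lambda(t)-\gamma,\qquad
\gamma=2\epsilon/p .
\end{equation}

\item {\it Limiting paths.} A {\it limiting path} is any locally uniform
limit of these curves along a sequence $\epsilon\to0$. One exists by the
Arzel\`a--Ascoli theorem. Since $\ip{G}{B'}=-\frac{d}{dt}f(B)$, the
integrated form of \eqref{eq:path} passes to the limit, with $\gamma=0$.
So while $\lambda>0$, $B'$ is a convex combination of matrices $xy^T$
formed from top singular pairs of $G(B)$.
\end{itemize}

The first lemma compares either kind of path with a soft-thresholding
path. Its useful feature is that most of the perturbation $W$ enters only
at second order.

\begin{lemma}\label{lem:compare}
Fix $t_0\ge0$ and a matrix $N$. Define $m=m(t)\in(0,\|N\|]$ by
$\|N-H_m(N)\|_*=t-t_0$, and let $\tB=B(t_0)+N-H_m(N)$. Let $U_m,V_m$ hold
the singular vectors of $N$ with singular values above $m/2$, and put
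\[
\Delta=B-\tB,\qquad W=G(\tB)-H_m(N),\qquad
\chi=\|B'-P_{U_m}B'P_{V_m}\|_* .
\]
Then, for almost every $t$,
\[
\frac{d}{dt}\frac{\no{\Delta}^2}{2}
+\big(\lambda-\ip{G(B)}{\tB'}\big)+\frac{m\chi^2}{16}
\le 2\|U_m^TWV_m\|+\frac{4\|W\|^2}{m}+\gamma .
\]
The term in parentheses is nonnegative, $|m'|\le1$, and
$\int_{t_0}^t dt/m=\sum_j\log_+(s_j(N)/m(t))$.
\end{lemma}

For a limiting path, let $B[\lambda]$ be its first point with level at
most $\lambda$. A nonzero solution of \eqref{eq:exact} has level exactly
$\lambda$, so this puts the two methods on a common scale.

\begin{lemma}\label{lem:level}
Along a limiting path, the level decreases strictly, reaches zero in
finite time, and stays there. The map $\lambda\mapsto B[\lambda]$ is
$\sqrt{np}$-Lipschitz in $\no{\cdot}$. If $B,\tB$ are limiting paths for
data $Y,\tilde Y$ on the same $\Omega$, then
$\no{(Y-B[\lambda])-(\tilde Y-\tB[\lambda])}$ is a nondecreasing function
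of $\lambda$.
\end{lemma}

\subsection{The effect of curvature}

We explain informally where the threshold comes from. Suppose the error
$E=M-B$ has rank $r$. Sampling moves the top singular vectors $x,y$ out of
the singular spaces of $E$, by components $x_\perp,y_\perp$ of size about
$(np)^{-1/2}$. In the update $E-\epsilon xy^T$, the terms linear in
$x_\perp,y_\perp$ only tilt these spaces, and later steps correct the
tilt. The term $\epsilon x_\perp y_\perp^T$ raises the rank. It has no
analogue for the $\ell_1$ norm, whose step directions do not move when the
gradient is perturbed slightly.

These terms add up to a matrix $J$ of size about $\|M\|/(np)$. If $J$ is
below the noise level $\nu$, it does no harm. If it is above, the
algorithm treats its factors as signal, and fitting each one adds about
$\nu^2$ to the squared error. Lemmas \ref{lem:J} and \ref{lem:spec}
compute $J$ and show that its rank can be $r(r+1)/2$.

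\subsection{Related work}

Efron et al.\ (2004) showed that forward stagewise and the lasso agree
when the lasso path is monotone. Lemma \ref{lem:compare} plays a similar
role here, but needs only an approximate, noiseless comparison path. Its
starting identity is the classical contraction argument for subgradient
flows (Br\'ezis, 1973). The view of stagewise residuals as subgradient
descent is due to Freund et al.\ (2017), and Lemma \ref{lem:level} is an
instance of the theory of sweeping processes (Moreau, 1977).

Risk bounds for early stopping are known for boosting (Zhang and Yu, 2005)
and for gradient and mirror descent (Ali et al., 2019; Paik et al., 2025).
Vogt (2018) and Klusowski and Siegel (2023) construct special dictionaries
on which greedy methods perform poorly, whereas our lower bound uses
ordinary random sampling. The rank-one methods of Jaggi and Sulovsk\'y
(2010) and Shalev-Shwartz et al.\ (2011) reweight or refit earlier steps,
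and their analyses depend on this. We know of no earlier rate-optimal
guarantee, or lower bound, for Algorithm \ref{alg}.

Our benchmarks are the oracle inequalities of Koltchinskii et al.\ (2011),
Negahban and Wainwright (2012) and Klopp (2015), and the leave-one-out
analyses of \eqref{eq:exact} by Chen et al.\ (2019, 2020). Leave-one-out
arguments are hard to apply to Algorithm \ref{alg}, because the top
singular value is typically repeated and the update is discontinuous. We
instead construct a norm in which $\Xi$ is uniformly small (Lemma
\ref{lem:norm}). The moment count behind it is of the kind used by
Cand\`es and Tao (2010) and Jain and Netrapalli (2015) for paths, and by
Bayati et al.\ (2015) and the preprint arXiv:2612.47139 for trees.

\section{Risk bounds for stagewise estimates}\label{sec:risk}

\subsection{Matrices with bounded entries}

Our first result concerns the algorithm with a finite step size. See
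Appendix \ref{app:oracle} for the proof.

\begin{theorem}\label{thm:oracle}
Suppose that $|M_{ij}|\le a$ for all $i,j$, that $np\ge C\log n$, and that
\[
\bl\ge C(\sigma+a)\sqrt{\frac{n\log n}{p}}\,(1+p\log n)^{1/4}.
\]
Run Algorithm \ref{alg} with any $\epsilon\le a$ until
$\|G(B^{(k)})\|\le\bl$. Let $\hat B$ be this iterate with its entries
clipped to $[-a,a]$. With probability at least $1-C/n$, the algorithm
stops and
\[
\|\hat B-M\|_F^2\le C\sum_j\min\big(s_j(M),\bl\big)^2 .
\]
\end{theorem}

\head{Remark 1.} For rank $r$ and $p\le1/\log n$, the smallest allowed
$\bl$ gives the bound $C(\sigma+a)^2rn\log n/p$. This is the rate of
Koltchinskii et al.\ (2011). For $\sigma$ of order $a$ it is minimax up to
the logarithm (Klopp, 2015). Larger $p$ costs at most a further
$\sqrt{\log n}$.

\subsection{Below the threshold}

The bound above does not improve once $\sigma<a$. To go further, let
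$M=U\Sigma V^T$ have rank $r$ and condition number $\kappa$, and let all
rows of $U,V$ have squared norm at most $\mu r/n$. Put
\[
\rho=\mu\kappa r\log n .
\]
Let $P_T(X)=X-P_U^\perp XP_V^\perp$ be the projection onto the tangent
space $T$ at $M$.

\begin{theorem}\label{thm:below}
Suppose that $\rho^C\le R\le np/\rho^C$. With probability at least
$1-C/n$, every limiting path satisfies, for all
$\lambda\in[C_1\nu,\,C_1\rho\nu]$,
\[
\big\|B[\lambda]-\big(M+P_T(Z)-\lambda UV^T\big)\big\|_F\le\nu/\rho .
\]
\end{theorem}

\head{Remark 1.} Given $\Omega$, $P_T(Z)$ is Gaussian on a space of
dimension $r(2n-r)$, with covariance $(1+o(1))\nu^2/n$ times the identity,
by \eqref{eq:rip} below. So as $n\to\infty$, in probability,
\[
\|B[\lambda]-M\|_F^2=(1+o(1))\,r\,(2\nu^2+\lambda^2).
\]

\head{Remark 2.} Chen et al.\ (2019) describe the exact solution in the
same way: Gaussian noise on $T$, plus a shrinkage of each singular value
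by $\lambda$. The two error curves therefore agree to leading order over
the range of $\lambda$ that both results cover.

\subsection{Above the threshold}

Let $n_0$ be the largest power of two not exceeding $n$. Let
$u_1,\ldots,u_r$ be columns of a normalized $n_0\times n_0$ Hadamard
matrix, padded with zeros, and let $v_j=u_j$. Consider
\begin{equation}\label{eq:M}
M=\sum_{j=1}^r s_ju_jv_j^T,\qquad s_j=1-\frac{j-1}{2r},
\end{equation}
which has $\mu\le2$ and $\kappa\le2$.

\begin{theorem}\label{thm:above}
Let $M$ be as in \eqref{eq:M}, let $p\le1/2$, and suppose that
$np\,\rho^C\le R\le(np)^{1.002}$. With probability at least $1-C/\sqrt n$,
every limiting path satisfies
\[
\inf_{\lambda\ge C_1\nu}\|B[\lambda]-M\|_F^2\ge r^2\nu^2
\qquad\text{and}\qquad
\inf_{t\ge0}\no{B(t)-M}^2\ge\frac{r^2\nu^2}{900}.
\]
In particular, $\inf_{t\ge0}\|B(t)-M\|_F^2\ge p\,r^2\nu^2/900$.
\end{theorem}

\head{Remark 1.} For bounded $\mu$ and $\kappa$, Chen et al.\ (2020) prove
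the following. If $np\ge Cr^2\log^3n$, $R\ge C\sqrt{r\log n}$, and
$\lambda$ is a large constant times $\nu$, then with probability
$1-O(n^{-3})$ the exact solution has squared Frobenius error $O(r\nu^2)$.
Take $p=1/2$ and $r=\lfloor n^c\rfloor$ with $c>0$ small. Then every
stagewise estimate, including one chosen with knowledge of $M$, is worse
by a factor of order at least $n^c$.

\head{Remark 2.} The upper limit on $R$ is immaterial for worst-case risk.
The class of matrices with signal-to-noise ratio at most $R$ contains a
suitable multiple of \eqref{eq:M} for every larger $R$ as well.

\section{Discussion}\label{sec:disc}

In matrix completion, stagewise estimates compete with exact solutions
over a wide range of noise levels. The range ends at $R\approx np$, that
is, when $\sigma$ is about $(np)^{-1/2}$ times the size of an entry. The
failure occurs in the limit $\epsilon\to0$, so taking smaller steps does
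not repair it.

Some questions remain. We locate the threshold up to powers of $\rho$,
which we have not optimized. Theorems \ref{thm:below} and \ref{thm:above}
concern limiting paths. At levels below $C_1\nu$, our Frobenius lower
bound loses a factor of $p$, although the bound on the observed entries
does not. Finally, our gap grows with $r$. It would be interesting to know
whether the spurious factors create further ones, making the gap unbounded
at fixed rank.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:compare} and \ref{lem:level}}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Since $\A\Delta=G(\tB)-G(B)$,
\begin{equation}\label{eq:mono}
\frac{d}{dt}\frac{\no{\Delta}^2}{2}=\ip{G(\tB)-G(B)}{B'-\tB'} .
\end{equation}
Here $\tB'$ is the average of $u_jv_j^T$ over those $j$ with $s_j(N)>m$,
and $-1/m'$ is the number of such $j$. This gives the last sentence of the
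lemma, and also $\ip{G(\tB)}{\tB'}\ge m-\|U_m^TWV_m\|$.

Let $x,y$ be unit vectors, with $b=\|P_{U_m}^\perp x\|$ and
$c=\|P_{V_m}^\perp y\|$. Then
\begin{align*}
x^TH_m(N)y&\le m\sqrt{(1-b^2)(1-c^2)}+mbc/2\le m-m(b^2+c^2)/4,\\
x^TWy&\le\|U_m^TWV_m\|+\|W\|(b+c)
\le\|U_m^TWV_m\|+4\|W\|^2/m+m(b^2+c^2)/8 .
\end{align*}
Write $B'$ as an average of matrices $xy^T$. Then $\chi$ is at most the
average of $b+c$, so $\chi^2/2$ is at most the average of $b^2+c^2$. Hence
\[
\ip{G(\tB)}{B'}\le m+\|U_m^TWV_m\|+4\|W\|^2/m-m\chi^2/16 .
\]
Substituting these bounds and \eqref{eq:path} into \eqref{eq:mono} proves
the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
The function $s\mapsto\lambda(s)-\ip{G(B(s))}{B'(t)}$ is nonnegative and
vanishes at $s=t$. So $\lambda'=-\no{B'}^2$ almost everywhere. Also
$\lambda=\ip{G}{B'}\le\no{Y-B}\no{B'}$ and
$\no{Y-B}^2=p\|G\|_F^2\le np\lambda^2$. Thus $\no{B'}\ge(np)^{-1/2}$ while
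$\lambda>0$, which gives the first two claims.

Let $G,\tilde G$ be the negative gradients at $B[\lambda],\tB[\lambda]$
for the two data sets. Half the squared distance between the residuals has
$\lambda$-derivative
\[
\ip{G-\tilde G}{B'}/|\lambda'|+\ip{\tilde G-G}{\tB'}/|\tilde\lambda'|,
\]
where a term is absent if that path has not yet started. The first term is
nonnegative because $\ip{G}{B'}=\lambda\ge\|\tilde G\|$, and likewise the
second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

We use two facts about random matrices of size at most $n\times n$. Each
holds in expectation and with probability $1-n^{-3}$.
\begin{itemize}
\item[(F1)] If the entries are independent, centered and bounded by $b$,
and their variances sum to at most $v^2$ in each row and column, then the
operator norm is at most $C(v+b\sqrt{\log n})$. The same holds for
Gaussian entries with standard deviations at most $b$ (Bandeira and van
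Handel, 2016).
\item[(F2)] If $X_l$ are independent and centered, $\|X_l\|\le b$, and
both $\sum\E X_lX_l^T$ and $\sum\E X_l^TX_l$ have norm at most $v^2$, then
$\|\sum X_l\|\le C(v\sqrt{\log n}+b\log n)$. For a Gaussian series the
term with $b$ is absent (Tropp, 2012).
\end{itemize}
By Chernoff's bound, we may assume that no row or column has more than
$2np$ observed entries. Then (F1) gives
\begin{equation}\label{eq:op}
\|\xi\|\le C_0\sqrt{n/p},\qquad\|Z\|\le C_0\nu .
\end{equation}

\head{Noise bounds.} Put $\vartheta=(\sigma+a)\sqrt{n/p}$. We apply Lemma
\ref{lem:compare} with $t_0=0$ and $N=M$. Write $H_m=H_m(M)$, so that
$W=W_m=\Xi(H_m)+Z$. Fix $m\ge\bl/2$. From $\sum_js_j^2u_j(i)^2\le na^2$,
and the same for $v_j$, we obtain three bounds. Rows and columns of $H_m$
have norm at most $a\sqrt n$. Entries of $H_m$ are at most $a+na^2/m$ in
absolute value, by Cauchy--Schwarz. Rows of $U_m,V_m$ have squared norm at
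most $4na^2/m^2$.

So (F1) applies to $\Xi(H_m)$ with $v+b\sqrt{\log n}\le C\vartheta$. Also
(F2) applies to $U_m^T\Xi(H_m)V_m$ with $v^2=4p\vartheta^4/m^2$ and
$b=C\vartheta^2/(m\log n)$. Given $\Omega$, it applies to $U_m^TZV_m$ with
$v^2=8p\vartheta^4/m^2$. Hence
\begin{equation}\label{eq:W}
\|W_m\|\le C\vartheta,\qquad
\|U_m^TW_mV_m\|\le C\vartheta^2\sqrt{1+p\log n}\,/m .
\end{equation}
Cut $[\bl/2,s_1]$ at the points $s_j$, $2s_j$ and $2^j\bl$. On each of the
$O(n)$ pieces, $W_m$ is affine and $U_m,V_m$ are constant. Also $W_m$ is
constant for $m\ge s_1$. A union bound over endpoints therefore gives
\eqref{eq:W} for all the $m$ we use.

If $s_1\le\bl/2$, then $\|G(0)\|\le\bl$, so $\hat B=0$ and the theorem
holds. Otherwise let $k\ge1$ be the number of singular values above
$\bl/4$, and let $U,V$ hold their singular vectors. It suffices to bound
the squared error by $C(\|H_{\bl}\|_F^2+k\bl^2)$.

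\head{Tracking.} Run the comparison until $m=\bl/2$. This takes time
$t_*\le\sqrt k\,na$, and $\int dt/m\le k\log n$. Moreover
$\gamma t_*\le2\sqrt k\,\vartheta^2$. Lemma \ref{lem:compare},
\eqref{eq:W} and the choice of $\bl$ give
\begin{equation}\label{eq:track}
\sup_{t\le t_*}\no{\Delta}^2+\int_0^{t_*}m\chi^2\,dt\le Ck\bl^2 .
\end{equation}
If the algorithm has not stopped by $t_*$, freeze $\tB$ and $m$. Until it
stops, \eqref{eq:mono} is at most
$\bl/2+C\vartheta-\bl+\epsilon/p\le-\bl/4$. So it stops within further
time $Ck\bl$, and $\no{\Delta}^2\le Ck\bl^2$ still holds. Cauchy--Schwarz
and \eqref{eq:track} give $\int\chi\le Ck\bl\sqrt{\log n}$. Since
$k\bl\le4\sqrt k\,na$, the final iterate $B$ lies in the nonrandom set
\[
\mathcal C=\big\{B:\ \|B\|_*\le C\sqrt k\,na,\ \
\|B-P_UBP_V\|_*\le Ck\bl\sqrt{\log n}\big\}.
\]

\head{Observed entries.} At the stopping time,
$M-B=H_{\bl}+X-\Delta$, where $X=H_m-H_{\bl}$ has rank at most $k$. As
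$\Xi(X)=W_m-W_{\bl}$,
\[
\big|\no{X}^2-\|X\|_F^2\big|\le C\vartheta\sqrt k\,\|X\|_F .
\]
If $m\le\bl$, then $\|X\|_F^2\le k\bl^2$. If $m>\bl$, take the inner
product of $G(B)=H_{\bl}+W_{\bl}+\A(X-\Delta)$ with $X$. Since
$\ip{G(B)}{X}\le\bl\|X\|_*=\ip{H_{\bl}}{X}$, we get
\[
\no{X}^2\le C\vartheta\sqrt k\,\|X\|_F+\no{\Delta}\no{X}.
\]
In both cases $\no{X}^2\le Ck\bl^2$. Next, $\no{H_{\bl}}^2$ is a sum of
independent terms in $[0,C\bl^2/\log n]$ with total mean
$\|H_{\bl}\|_F^2$. Bernstein's inequality now gives
\begin{equation}\label{eq:insample}
\no{B-M}^2\le C(\|H_{\bl}\|_F^2+k\bl^2).
\end{equation}

\head{All entries.} Clipping does not increase any entrywise error. So
$\|\hat B-M\|_F^2\le\no{B-M}^2+\Gamma$, where
\[
\Gamma=\sup_{B\in\mathcal C}\Big|\sum_{i,j}\xi_{ij}
\big(\mathrm{clip}(B_{ij})-M_{ij}\big)^2\Big| .
\]
We use the symmetrization, contraction and Bousquet inequalities
(Boucheron et al., 2013, Chapters 11--12). Each squared error is a
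$4a$-Lipschitz function of $B_{ij}$. Let $\mathcal R$ be $\A$ applied to a
matrix of independent signs. By (F1) and (F2),
$\E\|\mathcal R\|\le C\sqrt{n/p}$ and
$\E\|U^T\mathcal RV\|\le C\sqrt{k\log n/p}$. Centering at $B=0$,
\[
\E\Gamma\le\frac{na^2}{\sqrt p}
+Ca\Big(\sqrt k\,na\,\E\|U^T\mathcal RV\|
+k\bl\sqrt{\log n}\,\E\|\mathcal R\|\Big)\le Ck\bl^2 .
\]
The summands are bounded by $4a^2/p$ and have total variance at most
$16n^2a^4/p$. So with probability $1-1/n$,
$\Gamma\le2\E\Gamma+Cna^2\sqrt{\log n/p}+Ca^2\log n/p\le Ck\bl^2$.
Together with \eqref{eq:insample}, this proves the theorem. \qed

\subsection{A norm in which the sampling error is small}

From now on $M=U\Sigma V^T$ has rank $r$, and by scaling $\|M\|=1$. Put
\[
\delta=(np)^{-1/2},\qquad\beta=\delta^2+\nu,\qquad\alpha=1/100,\qquad
\lambda_1=\beta^{1-\alpha}.
\]
We write $x\lesssim y$ if $x\le\rho^cy$ for an absolute constant $c$. We
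may assume $n$ is large, so this absorbs constants, and it absorbs
$\log(1/\beta)\le\log n$. Under either remaining theorem,
$\beta\le2\rho^{-C}$. The constant $C$ is chosen last, so that a fixed
positive power of $\beta$ outweighs any factor hidden in $\lesssim$.

\begin{lemma}\label{lem:norm}
Let $\ell$ be a large absolute constant times $\log^5n$. With probability
at least $1-C/n$, \eqref{eq:op} holds and there is a norm $\nc{\cdot}$ on
$\R^n$ with the following properties.
\begin{itemize}
\item[(i)] $\sqrt n\|x\|_\infty\le\nc{x}$ and
$\sqrt n\nc{x\circ y}\le\nc{x}\nc{y}$ for all $x,y$.
\item[(ii)] The columns of $U$ and $V$ have norm at most $3\sqrt{\mu r}$.
\item[(iii)] As operators in this norm, $\xi,\xi^T$ are bounded by
$\ell\sqrt{n/p}$, and $Z,Z^T$ by $\ell\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\zeta=\sqrt{p/n}\,\xi$ and $\zeta'=Z/\nu$. Their entries are
centered, and $np\ge1$ gives
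\begin{equation}\label{eq:mom}
\E|\zeta_{ij}|^{h_1}|\zeta'_{ij}|^{h_2}\le h^{h/2}/n
\qquad\text{when } h=h_1+h_2\ge2 .
\end{equation}
The {\it generators} are the columns of $U,V$ multiplied by
$\sqrt{n/(9\mu r)}$, so their entries are at most $1/e$ in absolute value.
A {\it word} is an expression built from generators using entrywise
products and the four operators
$\zeta/\ell,\zeta^T/\ell,\zeta'/\ell,\zeta'^T/\ell$. Its {\it size} is the
number of occurrences of generators and operators. Let
$k_0=\lceil\log n\rceil$. We claim that, with probability $1-1/n$, every
word $w$ of size $k\le2k_0$ has $\|w\|_\infty\le e^{-k}$.

This is clear if $w$ has no operators, so suppose it has $j\ge1$. For even
$q$, $w_i^q$ is a sum over labelings, by $\{1,\ldots,n\}$, of a tree with
$d=jq$ edges and root labeled $i$. Each edge contributes an entry of
$\zeta$ or $\zeta'$. The remaining factor is at most
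$e^{-(k-j)q}\ell^{-d}$ in absolute value.

Group the labelings by which vertices have equal labels. There are at most
$(d+1)^d$ groups, and a group with $v$ labels other than $i$ has at most
$n^v$ members. By connectedness, each member uses at least $v$ distinct
matrix positions. Its mean is zero unless every position is used at least
twice. So \eqref{eq:mom} gives
\[
\E w_i^q\le e^{-(k-j)q}\big((d+1)^{3/2}/\ell\big)^d .
\]
If $\ell\ge e^2(d+1)^{3/2}$, Markov's inequality gives
$\mathbb P(|w_i|>e^{-k})\le e^{-q}$. There are at most $(2r+6)^{4k_0}$
words to consider. Taking $q$ to be a large multiple of $\log^2n$ proves
the claim.

Let $\mathcal K\subset[-1,1]^n$ be the convex hull of the Euclidean unit
ball and all $\pm w$ of size at most $k_0$. Words of size in $(k_0,2k_0]$
lie in the Euclidean ball, since $\sqrt ne^{-k_0}\le1$. That ball is
preserved by the four operators, by \eqref{eq:op}, and by entrywise
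multiplication with any vector in $[-1,1]^n$. Hence $\mathcal K$ is closed
under entrywise products and the four operators. Take $\nc{\cdot}$ to be
the norm with unit ball $\mathcal K/\sqrt n$.
\end{proof}

We work on this event. For a matrix, let $\nc{X}$ be the infimum of
$\sum_l\nc{a_l}\nc{b_l}$ over all decompositions $X=\sum_la_lb_l^T$. Since
$\Xi(ab^T)x=a\circ\xi(b\circ x)$, Lemma \ref{lem:norm} gives, for all $X$
and $x$,
\begin{equation}\label{eq:rules}
\begin{gathered}
\|X\|_*\le\nc{X},\qquad\nc{Xx}\le\nc{X}\|x\|,\qquad
\|\Xi(X)\|\le\ell\delta\nc{X},\\
\nc{\Xi(X)x}\le\ell\delta\nc{X}\nc{x},\qquad
\no{X}^2\le\|X\|_F^2+\ell\delta\nc{X}^2 .
\end{gathered}
\end{equation}

Let $Q=\sgn(Q)$ satisfy $\nc{Q}\lesssim1$, and let $T$ be the tangent
space at $Q$. Unit vectors $u$ in its column space and $v,v'$ in its row
space have $\nc{\cdot}\lesssim1$. For arbitrary unit vectors $x,y$,
\[
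|\ip{xv^T}{\Xi(yv'^T)}|\le\|\xi(v\circ v')\|_\infty\lesssim\delta,\qquad
|\ip{xv^T}{\Xi(uy^T)}|\le\|\xi\|\|u\|_\infty\|v\|_\infty\lesssim\delta .
\]
Summing these bounds and their transposes over bases of the two spaces
shows that, as an operator in the Frobenius norm,
\begin{equation}\label{eq:rip}
\|P_T\,\Xi\,P_T\|\lesssim\delta .
\end{equation}

\subsection{The path at high levels}

Fix a limiting path and put $E=M-B$. By \eqref{eq:rules},
$|\lambda(0)-1|\lesssim\sqrt\beta$. Let $t_1$ be the time at which the
level reaches $\lambda_1$. For $t\le t_1$ put
$\eta=\sqrt{\beta/\lambda}\le\beta^{\alpha/2}$. We split $E$ into a
rank-$r$ part and a Schur complement $S$:
\[
D=U^TEV,\quad F=D^{-1},\quad\bar U=EVF,\quad\bar V=E^TUF^T,\quad
S=E-\bar UD\bar V^T .
\]
Let $\omega$ be the largest $\nc{\cdot}$ norm of a column of $\bar U-U$ or
$\bar V-V$.

\begin{lemma}\label{lem:high}
For $t\le t_1$, $D$ is invertible, and
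\[
\nc{E}\lesssim\lambda,\quad\|F\|\lesssim1/\lambda,\quad
\omega\lesssim\eta,\quad\nc{S}\lesssim\delta^2+\beta^2/\lambda,\quad
\|\sgn(D)-I\|\lesssim\eta .
\]
\end{lemma}

\begin{proof}
Consider the maximal initial interval in $[0,t_1]$ on which $D$ is
invertible and
\begin{equation}\label{eq:boot}
\|F\|\le1/(\eta\lambda),\qquad\omega\le1,\qquad\nc{S}\le\eta\lambda .
\end{equation}
These inequalities are strict at $t=0$. On this interval
$\nc{E}\lesssim\|D\|+\lambda$, and
$\|D\|\le\lambda+\ell\delta\nc{E}+C_0\nu$. So $\nc{E}\lesssim\lambda$.
Consequently $W=G-E=\Xi(E)+Z$ and its transpose have operator norm
$\lesssim\delta\lambda+\nu\lesssim\eta\lambda$, both in the Euclidean norm
and in $\nc{\cdot}$.

The quantity $f(B)-f(M)=\frac12\no{E}^2+\ip{Z}{E}$ has absolute value
$\lesssim\lambda^2$ and derivative $-\lambda$. Therefore
\begin{equation}\label{eq:time}
\text{the time spent with }\lambda\in[s/2,s]\text{ is }\lesssim s .
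\end{equation}
We bound all time integrals by summing \eqref{eq:time} over dyadic $s$.

Put $\Pi=I-\bar UU^T$ and $\tilde\Pi=I-\bar VV^T$, so that
$\Pi E=S=E\tilde\Pi^T$. Differentiation gives
\[
F'=FU^TB'VF,\quad\bar U'=-\Pi B'VF,\quad
\bar V'=-\tilde\Pi B'^TUF^T,\quad S'=-\Pi B'\tilde\Pi^T .
\]
Let $x,y$ be a top singular pair of $G$, so $\lambda x=Ey+Wy$ and
$\lambda y=E^Tx+W^Tx$. Taking $\nc{\cdot}$ norms and absorbing the terms
with $W$ shows that $\nc{x},\nc{y}\lesssim1$. Next,
\begin{equation}\label{eq:x}
\lambda\Pi x=Sy+\Pi Wy,\qquad\lambda FU^Tx=\bar V^Ty+FU^TWy .
\end{equation}
These identities and their counterparts for $y$ give
\begin{equation}\label{eq:perp}
\nc{\Pi x}+\nc{\tilde\Pi y}\lesssim\delta+\frac{\nu+\nc{S}}{\lambda}
\lesssim\eta,\qquad
\|FU^Tx\|+\|F^TV^Ty\|\lesssim\frac1\lambda .
\end{equation}
Thus $\|F'\|\lesssim\lambda^{-2}$, the columns of $\bar U',\bar V'$ have
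$\nc{\cdot}\lesssim\eta/\lambda$, and $\nc{S'}\lesssim\eta^2$. Integrating,
$\|F\|\lesssim1/\lambda$, $\omega\lesssim\eta$, and
$\nc{S}\lesssim\beta=\eta^2\lambda$. These strictly improve
\eqref{eq:boot}, so the interval is all of $[0,t_1]$. Returning to
\eqref{eq:perp},
\begin{equation}\label{eq:Srate}
\nc{S'}\lesssim(\delta+\beta/\lambda)^2,
\end{equation}
which integrates to the stated bound on $S$. We also obtain
\begin{equation}\label{eq:block}
\nc{E-UDV^T}+\|G-UDV^T\|\lesssim\eta\lambda .
\end{equation}

Finally, write $D=OP$ with $O=\sgn(D)$, and put $x_1=U^Tx$, $y_1=V^Ty$. By
\eqref{eq:block}, $\lambda x_1-OPy_1$ and $\lambda Oy_1-OPO^Tx_1$ have
norm $\lesssim\eta\lambda$. Their difference is
$(\lambda I+OPO^T)(x_1-Oy_1)$, so $\|x_1-Oy_1\|\lesssim\eta$. The skew
matrix $\Theta=O^TO'$ solves $\Theta P+P\Theta=O^TD'-D'^TO$, and $-D'$ is
an average of matrices $x_1y_1^T$. Hence
$\|\Theta\|_F\lesssim\eta\|F\|\lesssim\eta/\lambda$, which integrates to
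the last claim.
\end{proof}

We can now identify $S$. For an $r\times r$ matrix $X$, define
\[
\Phi_\lambda(X)=\lambda^{-2}P_U^\perp\,\Xi(H_\lambda(M))\,VX^TU^T\,
\Xi(H_\lambda(M))\,P_V^\perp,\qquad
J=\int_0^1\Phi_\lambda(I_\lambda)\,d\lambda,
\]
where $I_\lambda$ is diagonal with entries $1\{s_j>\lambda\}$. The map
$\Phi_\lambda$ is quadratic in the bounded monotone functions
$\phi_j(\lambda)=\min(s_j/\lambda,1)$. By \eqref{eq:rules}, its norm and
its total variation in $\lambda$ are $\lesssim\delta^2$, and
$\nc{J}\lesssim\delta^2$. Note that $J$ depends only on $M$ and $\Omega$.

\begin{lemma}\label{lem:J}
We have $\|S(t_1)+J\|_F\lesssim\beta^{1+\alpha}$.
\end{lemma}

\begin{proof}
Put $\tilde D=H_{\lambda(t)}(\Sigma)$, so $\tilde D'=\lambda'I_\lambda$.
By \eqref{eq:block}, both $\|D\|$ and $\ip{D}{-D'}$ differ from $\lambda$
by $\lesssim\sqrt\beta$. Since $\|\tilde D\|\le\lambda$, and
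$\tilde D I_\lambda=\lambda I_\lambda$,
\[
\frac{d}{dt}\frac{\|D-\tilde D\|_F^2}{2}
=\ip{D-\tilde D}{D'}+|\lambda'|\ip{D-\tilde D}{I_\lambda}
\lesssim\sqrt\beta\,(1+|\lambda'|).
\]
The initial discrepancy is $\lesssim\sqrt\beta$, so
$\|D-\tilde D\|_F\lesssim\beta^{1/4}$ on $[0,t_1]$.

First let $\lambda\ge\beta^{1/8}$. We have
$\nc{E-H_\lambda(M)}\lesssim\beta^{1/4}$ and
$\|\Pi-P_U^\perp\|+\|P_V^\perp y\|\lesssim\eta$. So \eqref{eq:x} gives
\[
\big\|\Pi x-\lambda^{-1}P_U^\perp\Xi(H_\lambda(M))Vy_1\big\|
\lesssim\beta/\lambda+\delta(\eta+\beta^{1/4}/\lambda)
\lesssim\beta^{5/8},
\]
and symmetrically for $\tilde\Pi y$. The main terms are
$\lesssim\delta\le\beta^{1/2}$. Multiplying and averaging,
$\|S'-\Phi_\lambda(D')\|_F\lesssim\beta^{9/8}$. By integration by parts,
replacing $D'$ with $\tilde D'$ changes $\int\Phi_\lambda(D')\,dt$ by
$\lesssim\delta^2\beta^{1/4}$. The resulting integral equals $-J$, apart
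from the ranges $\lambda<\beta^{1/8}$ and $\lambda>\lambda(0)$, which
contribute $\lesssim\delta^2\beta^{1/8}$.

Over $\lambda_1\le\lambda\le\beta^{1/8}$, \eqref{eq:Srate} shows that $S$
changes by
$\lesssim\delta^2\beta^{1/8}+\beta^2/\lambda_1\lesssim\beta^{1+\alpha}$.
\end{proof}

\subsection{The path near the noise level}

The map $H_s$ is the Frobenius projection onto an operator norm ball, so
it is nonexpansive. Hence, if all nonzero singular values of $X$ and $X'$
are at least $s$,
\begin{equation}\label{eq:sgn}
\|\sgn(X)-\sgn(X')\|_F\le\|X-X'\|_F/s .
\end{equation}
Set $C_1=2C_0+3$, which we may assume is at most $\ell$. Put $E_1=E(t_1)$
and $N=E_1+Z$.

\begin{lemma}\label{lem:low}
Suppose $\nu\ge\beta^{1+\alpha}$ and $E_1=L+\Psi$, where $\|\Psi\|_F\le\nu$,
and $L$ has rank $k\lesssim1$ and smallest nonzero singular value
$\tau\ge4\ell\nu$. Let $C_1\nu\le\lambda\le\lambda_1$. The following hold
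in both $\|\cdot\|_F$ and $\no{\cdot}$.
\begin{itemize}
\item[(a)] $B[\lambda]-M$ differs from $Z-H_\lambda(N)$ by
$\lesssim\beta^{6/5}$.
\item[(b)] Let $Q=\sgn(Q)$ have $\nc{Q}\lesssim1$ and tangent space $T$,
and put $\theta=\|\sgn(L)-Q\|_F+\nu/\tau$. If $\lambda\le\tau/2$, then
$B[\lambda]-M$ differs from $P_T(Z)-\lambda Q$ by
$\lesssim\lambda\theta+\|\Psi\|_F+\beta^{6/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Weyl's inequality, $s_k(N)\ge\tau/2\ge2\ell\nu$ and
$s_{k+1}(N)\le(C_0+1)\nu$. Let $\hat U,\hat V$ hold the top $k$ singular
vectors of $N$. The equations $su=E_1v+Zv$ and $sv=E_1^Tu+Z^Tu$ show that
these vectors have $\nc{\cdot}\lesssim\lambda_1/\nu\le\beta^{-2\alpha}$.
So, by \eqref{eq:rules}, every $X=P_{\hat U}XP_{\hat V}$ satisfies
\begin{equation}\label{eq:hat}
\nc{X}\lesssim\beta^{-4\alpha}\|X\|_F,\qquad
\|\Xi(X)\|\lesssim\beta^{1/2-4\alpha}\|X\|_F,\qquad\no{X}\le2\|X\|_F .
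\end{equation}

\head{Part (a).} Apply Lemma \ref{lem:compare} from $t_0=t_1$ until
$m=(2C_0+2)\nu$. This takes time $\lesssim\lambda_1$, we have
$\int dt/m\lesssim1$, and the columns of $U_m,V_m$ are among those of
$\hat U,\hat V$. Here $W=\Xi\big(E_1-(N-H_m(N))\big)$, so
$\|W\|\lesssim\beta^{3/2-5\alpha}$. With $h=\beta^{5/4-3\alpha}$, the lemma
gives
\[
\no{\Delta}\lesssim h,\qquad\int\chi\,dt\lesssim h,\qquad
\int\big(\lambda-\ip{G(B)}{\tB'}\big)\,dt\lesssim h^2 .
\]
The second bound implies
$\|\Delta-P_{\hat U}\Delta P_{\hat V}\|_F\lesssim h$. For $X$ as in
\eqref{eq:hat}, using $\|\Delta\|_*\lesssim\lambda_1$,
\[
\ip{\Delta}{X}=\ip{\A\Delta}{X}-\ip{\Delta}{\Xi(X)}\lesssim h\|X\|_F .
\]
Therefore $\|\Delta\|_F\lesssim h$ as well.

It remains to compare $m(t)$ with $\lambda(t)$. We have
$|\ip{G(B)}{\tB'}-m|\le\|W\|+2\no{\Delta}\le h_1$ for some $h_1\lesssim h$.
So $\lambda\ge m-h_1$ and $\int(\lambda-m-h_1)_+\lesssim h^2$. The function
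$\lambda-m$ starts at most at $\|W\|$ and increases at rate at most $1$.
Hence $|\lambda-m|\lesssim h$ throughout. As $h$ is negligible next to
$\nu$, every level in $[C_1\nu,\lambda_1]$ is reached during the
comparison. Finally $B-M=Z-H_m(N)+\Delta$, and by \eqref{eq:hat},
replacing $m$ with $\lambda$ costs $\lesssim h$ in both norms.

\head{Part (b).} The best rank-$k$ approximation of $N$ differs from $L$
by $\lesssim\nu$ in Frobenius norm. So \eqref{eq:sgn} gives
$\|\hat U\hat V^T-Q\|_F\lesssim\theta$. For $\lambda\le\tau/2$,
\[
Z-H_\lambda(N)=\big(Z-P_{\hat U}^\perp ZP_{\hat V}^\perp\big)
-\lambda\hat U\hat V^T-P_{\hat U}^\perp(L+\Psi)P_{\hat V}^\perp .
\]
The first two terms differ from $P_T(Z)-\lambda Q$ by
$\lesssim\lambda\theta$. Both $P_{\hat U}^\perp L$ and $LP_{\hat V}^\perp$
have norm $\lesssim\nu$, and $L=LL^+L$, with $L^+$ the pseudoinverse. So
$\|P_{\hat U}^\perp LP_{\hat V}^\perp\|_F\lesssim\nu^2/\tau
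\le\lambda\theta$. With (a), this proves the Frobenius bound. Both
$Z-H_\lambda(N)=(N-H_\lambda(N))-E_1$ and $P_T(Z)-\lambda Q$ have
$\nc{\cdot}\lesssim\beta^{1-5\alpha}$. By \eqref{eq:rules}, passing to
$\no{\cdot}$ adds $\lesssim\beta^{5/4-5\alpha}=\beta^{6/5}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}

Here $\delta^2\le\nu/\rho^C$, so $\nu\le\beta\le2\nu$. Let
$L_0=\bar UD\bar V^T$ at time $t_1$. It has rank $r$, and
$s_r(L_0)\ge s_r(D)\gtrsim\lambda_1$ by Lemma \ref{lem:high}. That lemma,
and \eqref{eq:sgn} applied to $L_0$ and $UDV^T$, give
\begin{equation}\label{eq:L0}
\|\sgn(L_0)-UV^T\|_F\lesssim\beta^{\alpha/2}.
\end{equation}
Apply Lemma \ref{lem:low}(b) with $L=L_0$, $\Psi=S(t_1)$ and $Q=UV^T$. We
have $\theta\lesssim\beta^{\alpha/2}$ and
$\|\Psi\|_F\lesssim\delta^2+\beta^{1+\alpha}$. For $\lambda\le C_1\rho\nu$
the error is $\lesssim\delta^2+\nu\beta^{\alpha/2}$, which is at most
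$\nu/\rho$ once $C$ is large. \qed

\subsection{Proof of Theorem \ref{thm:above}}

The assumptions give $(\beta/2)^{1.002}\le\nu\le\delta^2/\rho^C$ and
$\beta\le2\delta^2\le2\rho^{-500C}$. Call the data {\it good} if the
conclusions of Lemma \ref{lem:norm} and of Lemma \ref{lem:spec} below hold.
This has probability at least $1-Cr^4/n$. On good data, $J$ has rank
$r(r+1)/2$, and its nonzero singular values are $\gtrsim\delta^2$.

\head{The expansion.} Take $L_0$ as above; \eqref{eq:L0} still holds.
Project the columns and rows of $J$ onto the orthogonal complements of
those of $L_0$, and call the result $\tilde J$. Since $U^TJ=0$ and $JV=0$,
Lemma \ref{lem:high} gives
$\|\tilde J-J\|_F\lesssim\beta^{\alpha/2}\delta^2$. Set
\[
L=L_0-\tilde J,\qquad\Psi=S(t_1)+\tilde J,\qquad Q=UV^T-\sgn(J).
\]
Then $L$ has rank $k=r+r(r+1)/2\ge r^2/2$, and $\tau\gtrsim\delta^2$. Lemma
\ref{lem:J} gives $\|\Psi\|_F\lesssim\beta^{1.005}$. Since
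$\sgn(L)=\sgn(L_0)-\sgn(\tilde J)$, \eqref{eq:sgn} and \eqref{eq:L0} give
$\theta\lesssim\beta^{\alpha/2}+\rho^{-C}$. A singular vector $u=Jv/s$ of
$J$ has $\nc{u}\le\nc{J}/s\lesssim1$, and likewise $v$, so
$\nc{Q}\lesssim1$.

Thus Lemma \ref{lem:low} applies. At the level $\lambda_2=C_1\nu$ it gives
\begin{equation}\label{eq:expand}
\no{B[\lambda_2]-M-P_T(Z)+\lambda_2Q}\le\nu/4,
\end{equation}
where $Q$ and its tangent space $T$ do not depend on the noise.

\head{Levels above $\lambda_2$.} For $\lambda\ge\lambda_1$, the proof of
Lemma \ref{lem:high} gives $\|E\|\ge\lambda_1/2\ge r\nu$. For
$\lambda_2\le\lambda\le\lambda_1$, the matrix $Z-H_\lambda(N)$ has $k$
singular values of size at least
$\min(\lambda,\tau/2)-C_0\nu\ge3\nu$. Lemma \ref{lem:low}(a) then gives
$\|B[\lambda]-M\|_F\ge2\sqrt k\,\nu\ge r\nu$. This is the first claim.

While $\lambda\ge\lambda_2$, we have
$\frac{d}{dt}\frac12\no{E}^2=-\lambda+\ip{Z}{B'}\le0$. So for the second
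claim we need only consider $\lambda\in[0,\lambda_2]$.

\head{Levels below $\lambda_2$.} We show that the noise fitted in
\eqref{eq:expand} is never removed. Fix an $\Omega$ given which the data
are good with probability at least $3/4$. By Markov's inequality, the
other $\Omega$ have total probability at most $Cr^4/n$.

Give $\R^\Omega$ the inner product of $\no{\cdot}$. The noise $z=\sigma g$
is then an isotropic Gaussian with variance $\nu^2/n$. The map
$\Lambda z=(P_T\A z)|_\Omega$ is self-adjoint. By \eqref{eq:rip}, it has
$k(2n-k)$ eigenvalues in $[3/4,5/4]$, and the others are zero. Let $z_1$ be
the projection of $z$ onto its range. The reflection $\tilde z=z-2z_1$ has
the same law as $z$. With probability at least $0.4$, both $z$ and
$\tilde z$ give good data and $\no{z_1}\ge\sqrt k\,\nu$.

On this event, \eqref{eq:expand} shows that the two residuals at level
$\lambda_2$ are at distance at most
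$2\no{(I-\Lambda)z_1}+\nu/2\le\no{z_1}$. By Lemma \ref{lem:level}, this
remains true at all lower levels. The two data sets are at distance
$2\no{z_1}$, so the two fits are at distance at least $\no{z_1}$. Put
$\psi_\lambda(z)=\no{B[\lambda]-M}$, which by Lemma \ref{lem:level} does
not depend on the choice of limiting path. We have shown that
\[
\E[\psi_\lambda\mid\Omega]\ge0.2\sqrt k\,\nu
\qquad\text{for all }\lambda\in[0,\lambda_2].
\]

By Lemma \ref{lem:level} again, $\psi_\lambda(z)$ is $2$-Lipschitz in $z$
and $\sqrt n$-Lipschitz in $\lambda$. Gaussian concentration gives
$\psi_\lambda\ge0.1\sqrt k\,\nu$ except with probability $e^{-kn/800}$.
Take a union bound over a grid of $O(\sqrt n)$ levels with spacing
$0.05\nu/\sqrt n$. This yields
$\inf_{\lambda\le\lambda_2}\psi_\lambda\ge0.05\sqrt k\,\nu\ge r\nu/30$. The
last claim follows from $\|X\|_F^2\ge p\no{X}^2$. \qed

\medskip
It remains to supply the lemma on the spectrum of $J$.

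\begin{lemma}\label{lem:spec}
Let $M$ be as in \eqref{eq:M}, with $p\le1/2$ and $np\ge1$. With
probability at least $1-Cr^4/n$, $J$ has rank $r(r+1)/2$, and its nonzero
singular values are at least $\delta^2/(1536r^3)$.
\end{lemma}

\begin{proof}
Let $\mathbf X$ and $\tilde{\mathbf X}$ be the $n\times r^2$ matrices with
columns $P_U^\perp\Xi(u_jv_j^T)v_l$ and $P_V^\perp\Xi(u_jv_j^T)^Tu_l$.
Expanding the definition of $J$,
\[
J=\mathbf X\,\mathrm{diag}(K_1,\ldots,K_r)\,\tilde{\mathbf X}^T,\qquad
K_l(j,j')=\int_0^{s_l}\phi_j(\lambda)\phi_{j'}(\lambda)\,d\lambda .
\]

Put $\delta_0^2=(1-p)/(pn_0)\ge\delta^2/2$ and
$w_{jl}=\Xi(u_jv_j^T)v_l$. All nonzero entries of the singular vectors are
$\pm n_0^{-1/2}$, so
$\E\ip{w_{jl}}{w_{j'l'}}=\delta_0^2\,1\{j=j',\,l=l'\}$. Different
coordinates depend on different rows of $\xi$, and have fourth moment at
most $C\delta_0^4/n^2$. So each inner product has variance at most
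$C\delta_0^4/n$. Also $\E\|U^Tw_{jl}\|^2=r\delta_0^2/n_0$. By the
inequalities of Chebyshev and Markov,
$\mathbf X^T\mathbf X\succeq\delta_0^2I/2$ with probability at least
$1-Cr^4/n$. The same holds for $\tilde{\mathbf X}$.

For $c\in\R^r$, put $d_j=c_1+\cdots+c_j$ and $s_{r+1}=1/2$. On
$(s_{j+1},s_j)$, an interval of length $1/(2r)$, the function
$\lambda\sum_ic_i\phi_i(\lambda)$ is linear with slope $d_j$. Its square
therefore integrates to at least $d_j^2/(96r^3)$. Since $\lambda\le1$,
\[
c^TK_lc\ge\frac{1}{96r^3}\sum_{j\ge l}d_j^2 .
\]
On $(0,s_l)$ we have $\phi_1=\cdots=\phi_l=1$. So the null space of $K_l$
is exactly $\{d_l=\cdots=d_r=0\}$, and $K_l$ has rank $r-l+1$. A vector
orthogonal to this null space has $c_1=\cdots=c_l$, whence
$\|c\|^2\le4\sum_{j\ge l}d_j^2$. Thus the nonzero eigenvalues of $K_l$ are
at least $1/(384r^3)$. The ranks sum to $r(r+1)/2$, and multiplying by
$\delta_0^2/2\ge\delta^2/4$ gives the stated bound.
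\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ali, A., Kolter, J. Z. and Tibshirani, R. J. (2019). A continuous-time view
of early stopping for least squares regression. {\it AISTATS}.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the
norm of random matrices with independent entries. {\it Ann. Probab.} 44.

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope
phase transitions and message passing algorithms. {\it Ann. Appl. Probab.}
25.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration
Inequalities}. Oxford University Press.

Br\'ezis, H. (1973). {\it Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}. North-Holland.

Cand\`es, E. and Tao, T. (2010). The power of convex relaxation:
near-optimal matrix completion. {\it IEEE Trans. Inform. Theory} 56.

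Chen, Y., Chi, Y., Fan, J., Ma, C. and Yan, Y. (2020). Noisy matrix
completion: understanding statistical guarantees for convex relaxation via
nonconvex optimization. {\it SIAM J. Optim.} 30.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty
quantification for noisy matrix completion. {\it Proc. Natl. Acad. Sci.}
116.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle
regression. {\it Ann. Statist.} 32.

Freund, R., Grigas, P. and Mazumder, R. (2017). A new perspective on
boosting in linear regression via subgradient optimization and relatives.
{\it Ann. Statist.} 45.

Jaggi, M. and Sulovsk\'y, M. (2010). A simple algorithm for nuclear norm
regularized problems. {\it ICML}.

Jain, P. and Netrapalli, P. (2015). Fast exact matrix completion with
finite samples. {\it COLT}.

Klopp, O. (2015). Matrix completion by singular value thresholding: sharp
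bounds. {\it Electron. J. Statist.} 9.

Klusowski, J. and Siegel, J. (2023). Sharp convergence rates for matching
pursuit. arXiv:2307.07679.

Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
{\it Ann. Statist.} 39.

Moreau, J. J. (1977). Evolution problem associated with a moving convex set
in a Hilbert space. {\it J. Differential Equations} 26.

Negahban, S. and Wainwright, M. (2012). Restricted strong convexity and
weighted matrix completion: optimal bounds with noise. {\it J. Mach. Learn.
Res.} 13.

{\it Optimal sampling and nonconvex recovery for matrix completion}.
Preprint, arXiv:2612.47139.

Paik, S., Zhou, K., Telgarsky, M. and Tibshirani, R. J. (2025). Basic
inequalities for first-order optimization algorithms with applications to
statistical risk analysis. arXiv:2512.24999.

Shalev-Shwartz, S., Gonen, A. and Shamir, O. (2011). Large-scale convex
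minimization with a low-rank constraint. {\it ICML}.

Tibshirani, R. J. (2015). A general framework for fast stagewise
algorithms. {\it J. Mach. Learn. Res.} 16. arXiv:1408.5801.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices.
{\it Found. Comput. Math.} 12.

Vogt, M. (2018). On the differences between $L_2$-boosting and the lasso.
Preprint.

Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and
consistency. {\it Ann. Statist.} 33.
\par}

\end{document}
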